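# The Hardness of Covariate Adjustment Beyond Markov Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract**

An adjustment set that is valid in all Markov equivalent DAGs represented by a chain graph can be found in polynomial time. Van der Zander and Liśkiewicz, who proved this, asked about arbitrary mixed graphs. The problem is known to stay polynomial if undirected edges may not be oriented into new v-structures. We show that this restriction is essential. If one new v-structure is allowed, deciding whether a common adjustment set of observed variables exists is NP-complete already for graphs with hidden confounders, three undirected edges, and a single semi-directed cycle. If all acyclic orientations are allowed, the problem for general mixed graphs is $\Sigma_2^p$-complete, even without hidden variables. Two algorithms show that the first result is sharp: graphs with two undirected edges can be handled in polynomial time, and an adjustment set for all acyclic orientations of a chain graph can be found in linear time.

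## 1 Introduction

A causal effect can be estimated from observational data by adjusting for a suitable set of covariates. If the causal structure is a known directed acyclic graph (DAG), the suitable sets are described by the criterion of Shpitser, VanderWeele, and Robins (2010), and one can be computed in linear time (van der Zander, Liśkiewicz, and Textor 2019).

Often some edge directions are unknown, and one needs a set that is valid in many DAGs at once. Van der Zander and Liśkiewicz (2016) find such a set in time $\mathcal O(n^4)$, and in linear time for restricted chain graphs, under two assumptions. First, the input is a chain graph, so it has no semi-directed cycle. Second, only its consistent extensions count as possible DAGs. These are the orientations that create no new v-structure, and they are all Markov equivalent. The authors leave arbitrary mixed graphs as an open problem.

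The first assumption has since been removed. The criterion of Perković, Kalisch, and Maathuis (2017), applied after the orientation rules of Meek (1995), gives a polynomial algorithm for the consistent extensions of any mixed graph. Wienöbst, Bannach, and Liśkiewicz (2021) give cubic algorithms for extension and orientation, and a conditional lower bound for extension.

The second assumption can fail too. A graph learned from a finite sample may have no consistent extension. An expert who leaves an edge undirected need not mean to exclude a collider. The conservative PC algorithm explicitly marks triples that may or may not be v-structures, and it marked about 30 to 40 percent of the unshielded triples in the simulations of Ramsey, Spirtes, and Zhang (2006). Figure 1 shows how this affects adjustment.

```
U ──→ V ─── W
│           │
↓           ↓
X ────────→ Y
```

*Figure 1: The only consistent extension contains $V\to W$, and $\{V\}$ is an adjustment set in it. This set fails if $V\leftarrow W$. The set $\{U\}$ is valid in both orientations.*

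In this paper we show that either assumption can be dropped alone, but not both, unless P = NP. One semi-directed cycle together with one new v-structure makes the problem NP-hard when some confounders are hidden.

To our knowledge, these are the first NP-hardness results for the mere existence of an adjustment set common to the orientations of a mixed graph. Known hardness results impose a further requirement, such as strong minimality (van der Zander, Liśkiewicz, and Textor 2019). Atherton, Ruths, and Vetta (2019) study separators for several pairs of sets in one DAG. Hu and van der Pas (2025) select adjustment sets under graph uncertainty by sampling DAGs.

Sections 2 and 3 give the background, and Section 4 states our results. Sections 5 and 6 prove the two hardness theorems, and Section 7 treats chain graphs. The remaining proofs are in the appendix.

## 2 Definitions

A *mixed graph* $\mathcal G=(\mathbf V,\mathbf E)$ has $n$ nodes and $m$ directed or undirected edges. We assume that it has at most one edge between two nodes and no directed cycle. A *semi-directed cycle* is a cycle with at least one directed edge in which all directed edges point the same way. A *chain graph* (CG) has no such cycle. A *v-structure* is an induced subgraph $A\to B\leftarrow C$.

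An *orientation* of $\mathcal G$ is a DAG obtained by directing all undirected edges. A v-structure of an orientation is *new* if it is not one of $\mathcal G$. For $k\in\{0,1,\dots,\infty\}$, let $CE_k(\mathcal G)$ be the set of orientations with at most $k$ new v-structures. Thus $CE_0(\mathcal G)$ consists of the consistent extensions, and $CE_\infty(\mathcal G)$ of all orientations.

The following notions apply to directed graphs, including cyclic ones. The ancestors $An(\mathbf S)$ and descendants $De(\mathbf S)$ include $\mathbf S$. A *walk* may traverse edges in either direction and may repeat nodes, whereas a *path* has distinct nodes. A walk is *directed*, or *causal*, if it traverses all its edges forwards. A walk from $\mathbf X$ is *proper* if only its first node is in $\mathbf X$. An inner occurrence of a node is a *collider* if both its edges point into it, and a *non-collider* otherwise.

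Let $\mathbf X,\mathbf Y,\mathbf Z$ be disjoint. A path is *d-connecting* given $\mathbf Z$ if its colliders are in $An(\mathbf Z)$ and its non-colliders are outside $\mathbf Z$. A walk is *open* given $\mathbf Z$ if its colliders are in $\mathbf Z$ and its non-colliders are outside $\mathbf Z$. Every node on such a path or walk is an ancestor of an endpoint or of $\mathbf Z$. The *moral graph* is obtained by joining any two nodes with a common child and forgetting all directions.

In a DAG, $\mathbf Z$ *d-separates* $\mathbf X$ and $\mathbf Y$ if no d-connecting path joins them. Equivalently, no open walk joins them (Shachter 1998). Equivalently, $\mathbf Z$ meets every path between them in the moral graph of the subgraph induced by $An(\mathbf X\cup\mathbf Y\cup\mathbf Z)$ (Lauritzen et al. 1990).

## 3 Covariate Adjustment in DAGs and Mixed Graphs

A set $\mathbf Z$ is an *adjustment set* relative to $(\mathbf X,\mathbf Y)$ in a DAG $\mathcal D$ if $P(\mathbf y\mid do(\mathbf x))=\sum_{\mathbf z}P(\mathbf y\mid\mathbf x,\mathbf z)P(\mathbf z)$ in every model compatible with $\mathcal D$. Let $PCP_{\mathcal D}$ be the set of nodes outside $\mathbf X$ that lie on a proper causal path from $\mathbf X$ to $\mathbf Y$, and let $Forb_{\mathcal D}=De_{\mathcal D}(PCP_{\mathcal D})$.

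**Definition 1 (Adjustment Criterion (AC)).** *A set $\mathbf Z$ disjoint from $\mathbf X\cup\mathbf Y$ satisfies the AC in $\mathcal D$ if*

(a) *$\mathbf Z\cap Forb_{\mathcal D}=\emptyset$, and*

(b) *no proper non-causal path from $\mathbf X$ to $\mathbf Y$ is d-connecting given $\mathbf Z$.*

We use three known facts (Shpitser, VanderWeele, and Robins 2010; van der Zander, Liśkiewicz, and Textor 2019). The adjustment sets are exactly the sets that satisfy the AC. Given (a), condition (b) holds if and only if $\mathbf Z$ d-separates $\mathbf X$ and $\mathbf Y$ in the *proper back-door graph* $\mathcal D^{pbd}$, which is $\mathcal D$ without the edges from $\mathbf X$ to $PCP_{\mathcal D}$. Finally, the AC can be tested in linear time.

Call a walk from $\mathbf X$ to $\mathbf Y$ *biasing* for $\mathbf Z$ if it is proper, open given $\mathbf Z$, and not directed.

**Lemma 2.** *A set that satisfies (a) in a DAG is an adjustment set if and only if it has no biasing walk.*

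*Proof.* Take an open walk from $\mathbf X$ to $\mathbf Y$ in $\mathcal D^{pbd}$, and keep the part from its last visit to $\mathbf X$ onwards. This part is not directed, since otherwise its first edge would have been removed. So it is biasing.

Conversely, a biasing walk cannot start with an edge into $PCP_{\mathcal D}$, since its first collider would then lie in $\mathbf Z\cap Forb_{\mathcal D}$. So it is an open walk of $\mathcal D^{pbd}$. □

**Definition 3 (Problem $\mathrm{ADJ}_k$).** *Given a mixed graph $\mathcal G$ and disjoint node sets $\mathbf X,\mathbf Y,\mathbf R$, decide whether some $\mathbf Z\subseteq\mathbf R$ is an adjustment set relative to $(\mathbf X,\mathbf Y)$ in every DAG of $CE_k(\mathcal G)$.*

Nodes outside $\mathbf X\cup\mathbf Y\cup\mathbf R$ are called *hidden*. Van der Zander and Liśkiewicz (2016) solve $\mathrm{ADJ}_0$ for CGs, with hidden nodes allowed, and the later work cited above solves it for all mixed graphs.

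## 4 Main Results

Our first theorem shows that these results do not extend from $k=0$ to $k=1$.

**Theorem 4.** *For every $k\in\{1,2,\dots,\infty\}$, $\mathrm{ADJ}_k$ is NP-complete on mixed graphs with three undirected edges. This holds even if the graph has exactly one semi-directed cycle, $\mathbf X$ and $\mathbf Y$ are single nodes, and every hidden node has no parents and two children.*

Such a graph has at most eight orientations, so it is easy to test a given set. With more undirected edges, testing becomes hard as well.

**Theorem 5.** *$\mathrm{ADJ}_\infty$ is $\Sigma_2^p$-complete. Testing whether a given set is an adjustment set in all orientations is coNP-complete. Both statements hold even if $\mathbf X$ and $\mathbf Y$ are single nodes and no node is hidden.*

Hence no sound and complete criterion for all orientations of a mixed graph can be checked in polynomial time, unless P = NP.

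The next two theorems show that Theorem 4 needs its semi-directed cycle when $k=\infty$, and its third undirected edge for every $k$.

**Theorem 6.** *For a CG, one can test in time $\mathcal O(n+m)$ whether a set is an adjustment set in all orientations. Given $\mathbf I\subseteq\mathbf R$, one can in the same time find such a set $\mathbf Z$ with $\mathbf I\subseteq\mathbf Z\subseteq\mathbf R$, or report that none exists.*

**Theorem 7.** *Given a mixed graph with at most two undirected edges and any family of its orientations, one can in polynomial time find a common adjustment set $\mathbf Z\subseteq\mathbf R$ for the family, or report that none exists.*

We add two further lower bounds. The first shows that two Markov equivalence classes already suffice for hardness if the DAGs are listed explicitly.

**Proposition 8.** *It is NP-complete to decide whether two DAGs have a common adjustment set $\mathbf Z\subseteq\mathbf R$, even if they differ only in the directions of four edges.*

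The second concerns the original setting $k=0$. It is an obstacle to extending the linear running time from restricted chain graphs to all mixed graphs.

**Proposition 9.** *Suppose that $\mathrm{ADJ}_0$, with arbitrary $\mathbf X$ and no hidden nodes, can be solved in time $\mathcal O(n+m)$ on graphs promised to have a consistent extension. Then one can decide in time $\mathcal O(N^2)$ whether the Boolean product of two $N\times N$ matrices has a zero entry, and hence whether an $N$-node graph has diameter at most two.*

## 5 Hardness with Three Undirected Edges

We prove Theorem 4 by a reduction from SET SPLITTING, which is NP-complete (Garey and Johnson 1979, problem SP4). The input is a family of nonempty subsets of $\{1,\dots,N\}$. The question is whether the elements can be colored $a$ and $b$ so that every subset receives both colors.

We write $P\leftrightarrow Q$ for $P\leftarrow L\to Q$, where $L$ is a new hidden node. All named nodes other than $X$ and $Y$ belong to $\mathbf R$. The graph $\mathcal G$ consists of the edge $X\to Y$ and four parts.

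1. **Switches.** For $s=1,2,3$, with $U_4=U_1$:
$$U_s\to V_s - W_s\to U_{s+1},\qquad X\leftarrow W_s\to Y.$$
2. **Backbone.**
$$X\leftrightarrow U_1\leftrightarrow U_2\leftrightarrow U_3\leftrightarrow Y.$$
3. **Elements.** For each element $i$:
$$U_1\leftarrow A_i\leftrightarrow B_i\to U_3.$$
4. **Subsets.** For each subset $t=\{i_1,\dots,i_p\}$, the edges $A_{t,i}\to A_i$ and $B_{t,i}\to B_i$ for all $i\in t$, and the two *subset paths*
$$X\leftrightarrow A_{t,i_1}\leftrightarrow\dots\leftrightarrow A_{t,i_p}\leftrightarrow U_2,\qquad U_2\leftrightarrow B_{t,i_1}\leftrightarrow\dots\leftrightarrow B_{t,i_p}\leftrightarrow Y.$$

The nine switch nodes induce a semi-directed cycle. There is no other, since $X$ and $Y$ lead only to the sink $Y$, and the remaining nodes form a DAG that receives no edge from outside.

Switch $s$ is *on* if $V_s\to W_s$ and *off* if $V_s\leftarrow W_s$. A choice of directions is acyclic exactly if some switch is off. A switch that is on creates no new v-structure, because $W_s$ has no other parent. A switch that is off creates exactly one, namely $U_s\to V_s\leftarrow W_s$. Therefore
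$$CE_1(\mathcal G)=\{\mathcal D_1,\mathcal D_2,\mathcal D_3\},$$
where $\mathcal D_s$ has only switch $s$ off.

The idea is that $\mathcal D_s$ blocks the backbone only at $U_s$, so the adjustment set must block every detour around $U_s$. The detours around $U_2$ force nodes into the set. The detours around $U_1$ and $U_3$ force nodes out of it.

**Lemma 10.** *If $\mathcal D_1,\mathcal D_2,\mathcal D_3$ have a common adjustment set $\mathbf Z\subseteq\mathbf R$, then the family can be split.*

*Proof.* The paths $X\leftarrow W_s\to Y$ force $W_1,W_2,W_3\in\mathbf Z$. So $U_s$ is an ancestor of $\mathbf Z$ whenever switch $s$ is on.

In $\mathcal D_2$, both colliders of
$$X\leftrightarrow U_1\leftarrow A_i\leftrightarrow B_i\to U_3\leftrightarrow Y$$
are ancestors of $\mathbf Z$. Thus $A_i\in\mathbf Z$ or $B_i\in\mathbf Z$. Color $i$ with $a$ if $A_i\in\mathbf Z$, and with $b$ otherwise.

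If all elements of $t$ had color $a$, then every $A_{t,i}$ would be an ancestor of $\mathbf Z$, and
$$X\leftrightarrow A_{t,i_1}\leftrightarrow\dots\leftrightarrow A_{t,i_p}\leftrightarrow U_2\leftrightarrow U_3\leftrightarrow Y$$
would be d-connecting in $\mathcal D_1$. If all had color $b$, then $B_i\in\mathbf Z$ for all $i\in t$, and
$$X\leftrightarrow U_1\leftrightarrow U_2\leftrightarrow B_{t,i_1}\leftrightarrow\dots\leftrightarrow B_{t,i_p}\leftrightarrow Y$$
would be d-connecting in $\mathcal D_3$. □

**Lemma 11.** *If the family can be split, then all orientations of $\mathcal G$ have a common adjustment set $\mathbf Z\subseteq\mathbf R$.*

*Proof.* Let $\mathbf Z$ consist of $W_1,W_2,W_3$, all nodes $A_i,A_{t,i}$ with $i$ colored $a$, and all nodes $B_i,B_{t,i}$ with $i$ colored $b$. Fix an orientation $\mathcal D$. Condition (a) holds because $Forb_{\mathcal D}=\{Y\}$.

Suppose that $\pi$ is a non-causal d-connecting path from $X$ to $Y$. It uses neither $X\to Y$ nor an edge that leaves a node of $\mathbf Z$. Call all other edges *usable*.

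Each $W_s$ has at most one usable edge. So $\pi$ avoids $W_s$, and hence $V_s$. If $i$ has color $a$, then the only usable edge at $A_i$ belongs to $A_i\leftrightarrow B_i$, so $\pi$ avoids $A_i$. If $i$ has color $b$, then $\pi$ likewise avoids $B_i$. In both cases $\pi$ does not cross $A_i\leftrightarrow B_i$.

The only remaining connection between the side of $X$ and the side of $Y$ is $U_2$. Thus $\pi$ contains $U_2$ as a collider. Some switch is off, and we distinguish three cases.

- *Switch 2 is off.* Then $De(U_2)=\{U_2,V_2\}$ is disjoint from $\mathbf Z$, so $\pi$ is blocked.
- *Switch 1 is off.* Then $U_1$ and the nodes $A_i,A_{t,i}$ with $i$ colored $b$ are not ancestors of $\mathbf Z\cup\{X,Y\}$, so they are not on $\pi$. In particular, $\pi$ avoids $U_1$ and all $A_i$, and must follow a whole subset path from $X$ to $U_2$. But every such path contains some $A_{t,i}$ with $i$ colored $b$.
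- *Switch 3 is off.* The symmetric argument applies between $U_2$ and $Y$.

Each case is a contradiction. □

For $k\ge1$ we have $CE_1(\mathcal G)\subseteq CE_k(\mathcal G)\subseteq CE_\infty(\mathcal G)$, so the two lemmas give NP-hardness. For membership in NP, guess $\mathbf Z$ and test the at most eight DAGs. This proves Theorem 4.

The same graph gives NP-hardness for the extended patterns of Ramsey, Spirtes, and Zhang (2006), again with hidden nodes. These patterns allow new v-structures only at marked triples, and it suffices to mark the three triples $(U_s,V_s,W_s)$.

## 6 Hardness for Arbitrary Mixed Graphs

We now prove Theorem 5. An orientation that violates the AC certifies that a set is invalid. So testing is in coNP, and $\mathrm{ADJ}_\infty$ is in $\Sigma_2^p$.

For hardness, let $\varphi(\mathbf u,\mathbf v)$ be a formula in conjunctive normal form. Deciding $\exists\mathbf u\,\forall\mathbf v\,\neg\varphi(\mathbf u,\mathbf v)$ is $\Sigma_2^p$-complete (Stockmeyer 1976). The adjustment set will choose $\mathbf u$, and a d-connecting path will choose a true literal in each clause.

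A layered path that chooses literals is the device of Gabow, Maheshwari, and Osterweil (1976) for paths with forbidden pairs. A related encoding appears in recent work on optimal adjustment (arXiv:2612.33308). Here, acyclicity is what excludes contradictory choices.

**The tracks.** There is one *layer* for each clause and one for each variable of $\mathbf u$. Number the layers $1,\dots,\ell$. Layer $i$ joins two nodes $J_{i-1}$ and $J_i$, and the ends are attached by
$$X-P_X-J_0,\qquad J_\ell-P_Y-Y.$$
A clause layer $i$ has one *option* $o$ for each literal of the clause, drawn as
$$J_{i-1}-P_o-K_o-P'_o-J_i.$$
The layer $i$ of a variable $u$ has two options, $+$ and $-$, for the literals $u$ and $\neg u$. They share a *choice node* $C_u$:
$$J_{i-1}-P_+-K_+-S_+-C_u-S'_+-K'_+-P'_+-J_i,$$
$$J_{i-1}-P_--K_--S_-\leftarrow C_u\to S'_--K'_--P'_--J_i.$$
Apart from the $J$-nodes, different layers use different nodes. We call the edges introduced so far *track edges*, the $J$- and $K$-nodes *anchors*, and the $P$- and $S$-nodes *ports*.

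**The remaining edges.**

1. Add $X\to Y$, and edges from every anchor to $X$ and to $Y$.
2. For options $o,o'$ in different layers with complementary literals, add $K_o\to P_{o'}$ and $K_{o'}\to P_o$.
3. In the layer of each $u$, add $K_+\to C_u$ and $K'_+\to C_u$. Also add the four edges from $\{K_-,K'_-\}$ to $\{S_+,S'_+\}$.
4. Add a node $H$ with $Y\to H$, with $C_u\to H$ for every $u$, and with an undirected edge to every port.

All directed edges respect the order
$$\text{anchors}<\text{choice nodes}<X<Y<H<\text{ports},\tag{1}$$
so there is no directed cycle. No node is hidden. For an assignment $\alpha$ to $\mathbf u$, let $\mathbf Z_\alpha$ consist of all anchors and those $C_u$ for which $\alpha(u)$ is true.

**Lemma 12.** *Every adjustment set common to all orientations equals some $\mathbf Z_\alpha$. Every $\mathbf Z_\alpha$ satisfies condition (a) in every orientation.*

*Proof.* Each anchor is a common parent of $X$ and $Y$, so it must be included. In the orientation given by (1), $H$ and all ports are descendants of $Y$, so they must be excluded.

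For the second claim, we show that no node of $\mathbf Z_\alpha$ is ever a descendant of $X$. This is clear for anchors, which are parents of $X$. A directed path from $X$ to $C_u$ would therefore contain no anchor. It would not contain $H$ either, since $H$ is a child of $C_u$. So it would enter $C_u$ from $S_+$ or $S'_+$. But every other node adjacent to these two ports is an anchor or $H$. □

**Lemma 13.** *If $\mathbf Z_\alpha$ violates condition (b) in some orientation, then $\varphi(\alpha,\mathbf v)$ is satisfiable.*

*Proof.* Let $\pi$ be a non-causal d-connecting path in an orientation $\mathcal D$. The node $H$ is a descendant of every node in $\mathbf Z_\alpha\cup\{X,Y\}$. It is therefore an ancestor of none of them and is not on $\pi$. Moreover, every anchor on $\pi$ is a collider. It follows that $\pi$ uses only track edges, and that it uses both track edges of each port it visits.

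Thus $\pi$ crosses the layers in order and follows one option in each clause layer. In the layer of $u$ it passes through $C_u$.

Suppose that $\pi$ visits $S_+$. Then $\mathcal D$ contains $S_+\to K_+\to C_u$, and hence $S_+\to C_u$. The edge $S_-\to K_-$ would close the cycle
$$C_u\to S_-\to K_-\to S_+\to C_u,$$
and $S'_-\to K'_-$ would close a similar one. So $\mathcal D$ contains $K_-\to S_-$ and $K'_-\to S'_-$, and $\pi$ avoids $S_-$ and $S'_-$. The same reasoning applies if $\pi$ visits $S'_+$.

In either case, $\pi$ follows the whole option $+$ and contains $S_+\to C_u\leftarrow S'_+$. The children of $C_u$ are then $S_-$, $S'_-$, and $H$, and the first two have no child other than possibly $H$. None of them is an ancestor of $\mathbf Z_\alpha$. Since $\pi$ is d-connecting, $C_u\in\mathbf Z_\alpha$.

If $\pi$ visits neither $S_+$ nor $S'_+$, it follows the whole option $-$. Then $C_u$ is a non-collider, so $C_u\notin\mathbf Z_\alpha$. In each variable layer, $\pi$ therefore chooses the literal that is true under $\alpha$.

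For every option $o$ on $\pi$, the DAG contains $P_o\to K_o$. Two such options with complementary literals would give the cycle $P_o\to K_o\to P_{o'}\to K_{o'}\to P_o$. Hence the chosen literals are consistent. They extend to an assignment that agrees with $\alpha$ and satisfies every clause. □

**Lemma 14.** *If $\varphi(\alpha,\mathbf v)$ is satisfiable, then $\mathbf Z_\alpha$ violates condition (b) in some orientation.*

*Proof.* Extend $\alpha$ to a satisfying assignment and choose an option with a true literal in each layer. Let $\pi$ be the resulting path from $X$ to $Y$. Order the nodes by the following groups:

1. anchors not on $\pi$;
2. choice nodes outside $\mathbf Z_\alpha$;
3. ports on $\pi$;
4. anchors on $\pi$;
5. choice nodes in $\mathbf Z_\alpha$;
6. $X,Y,H$, in this order;
7. ports not on $\pi$.

We check that all directed edges point forwards. A directed edge from an anchor on $\pi$ to a port ends in an option with a false literal, and thus in group 7. If $\alpha(u)$ is true, the directed edges into $C_u$ start in group 4, and those out of $C_u$ end in groups 6 and 7. If $\alpha(u)$ is false, they start in group 1 and end in groups 3 and 6, respectively. The other cases are immediate.

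Direct the undirected edges along this order. Then $\pi$ starts with $X\leftarrow P_X$, and its colliders are exactly its nodes in $\mathbf Z_\alpha$. So it is non-causal and d-connecting. □

By Lemmas 12 to 14, a common adjustment set exists if and only if $\varphi(\alpha,\mathbf v)$ is unsatisfiable for some $\alpha$. If $\mathbf u$ is empty, the set of all anchors is valid in all orientations if and only if $\varphi$ is unsatisfiable. This proves Theorem 5.

## 7 Covariate Adjustment in All Orientations of a CG

Both reductions use semi-directed cycles to make the directions of distant edges depend on each other. In a CG, we show that a walk may instead choose the direction of an undirected edge afresh at each use.

Let $\hat{\mathcal G}$ be the directed graph obtained from a CG $\mathcal G$ by replacing each edge $A-B$ with both $A\to B$ and $B\to A$. Let $\mathbf W$ be the set of nodes outside $\mathbf X$ that have, in $\hat{\mathcal G}$, a parent in $\mathbf X$ and a directed path to $\mathbf Y$ avoiding $\mathbf X$. Put $\mathbf F=De_{\hat{\mathcal G}}(\mathbf W)$.

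**Lemma 15.** *Every acyclic set of edges of $\hat{\mathcal G}$ is contained in an orientation of $\mathcal G$.*

*Proof.* Order all nodes so that the given edges point forwards, and direct the undirected edges along this order. A resulting directed cycle would have to contain a directed edge of $\mathcal G$. It would thus be a semi-directed cycle of $\mathcal G$. □

**Theorem 16.** *A set $\mathbf Z$ disjoint from $\mathbf X\cup\mathbf Y$ is an adjustment set in all orientations of a CG $\mathcal G$ if and only if $\mathbf Z\cap\mathbf F=\emptyset$ and $\hat{\mathcal G}$ has no biasing walk for $\mathbf Z$.*

*Proof.* Every orientation is a subgraph of $\hat{\mathcal G}$, so sufficiency follows from Lemma 2. For necessity, let $\mathbf Z$ be valid in all orientations.

Suppose that $Z\in\mathbf Z$ is a descendant in $\hat{\mathcal G}$ of some $W\in\mathbf W$. Let $X\to W\to\dots\to Y$ be a proper directed path of $\hat{\mathcal G}$.

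- If $X\to W$ is directed in $\mathcal G$, extend the path from $W$ to $Y$ to a tree directed away from $W$ that reaches $Z$. Lemma 15 gives an orientation in which $Z$ is forbidden.
- If $X-W$ is undirected, then one orientation contains $X\to W\to\dots\to Y$, and another contains $X\leftarrow W\to\dots\to Y$. The first requires $\mathbf Z$ to avoid this path, and the second requires $\mathbf Z$ to meet it.

Both cases are impossible, so $\mathbf Z\cap\mathbf F=\emptyset$.

Now suppose that $\hat{\mathcal G}$ has a biasing walk with first edge $e$. This edge does not point from $\mathbf X$ into $\mathbf W$, since the first collider would then lie in $\mathbf Z\cap\mathbf F$. Hence no proper walk to $\mathbf Y$ that starts with $e$ is directed.

Let $\delta(V)$ be the length of a shortest directed path from $V$ to $\mathbf Z$ in $\hat{\mathcal G}$ that avoids $\mathbf X$. Call a proper walk from $\mathbf X$ to $\mathbf Y$ *admissible* if it starts with $e$, its non-colliders are outside $\mathbf Z$, and its colliders have finite $\delta$. The biasing walk is admissible.

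We claim that a shortest admissible walk is a path. If its last node occurred earlier, we could truncate it. If an inner node $V$ occurs twice, delete the part between the two occurrences. If $V$ is now a non-collider, it was a non-collider at one occurrence, so $V\notin\mathbf Z$. If $V$ is now a collider, the old walk led forwards from its first occurrence to a collider, so $\delta(V)$ is finite. In both cases we obtain a shorter admissible walk, which proves the claim.

Among all admissible paths, choose $\pi$ to minimize the sum of $1+\delta(C)$ over its colliders $C$. For each collider $C$, fix a directed path $\tau_C$ to $\mathbf Z$ of length $\delta(C)$ that avoids $\mathbf X$.

Suppose that $\tau_C$ returns to $\pi$, first at $Q$. Replace the part of $\pi$ between $C$ and $Q$ by the corresponding part of $\tau_C$. The edge $e$ is kept, since $Q\notin\mathbf X$. The node $C$, which is outside $\mathbf Z$, becomes a non-collider. If $Q\in\mathbf Z$, then $Q$ remains a collider. The only possible new collider is $Q$, and $\delta(Q)<\delta(C)$. We obtain an admissible path with a smaller sum, a contradiction.

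Thus no $\tau_C$ returns to $\pi$. Since $\delta$ decreases along these paths, their union with $\pi$ is acyclic. By Lemma 15 it lies in an orientation. There $\pi$ is a proper non-causal d-connecting path, contrary to the choice of $\mathbf Z$. □

The criterion yields a closed form of the same kind as Lemma 20 of van der Zander and Liśkiewicz (2016). Let $\mathbf R'=\mathbf R\setminus\mathbf F$ and
$$\mathbf Z^*=An_{\hat{\mathcal G}}(\mathbf X\cup\mathbf Y\cup\mathbf I)\cap\mathbf R'.$$

**Lemma 17.** *If some $\mathbf Z$ with $\mathbf I\subseteq\mathbf Z\subseteq\mathbf R$ is an adjustment set in all orientations, then so is $\mathbf Z^*$, and $\mathbf I\subseteq\mathbf Z^*$.*

*Proof.* Theorem 16 gives $\mathbf Z\subseteq\mathbf R'$, so $\mathbf I\subseteq\mathbf Z^*$. Suppose that $w$ is a biasing walk for $\mathbf Z^*$ in $\hat{\mathcal G}$. All its nodes are ancestors of $\mathbf X\cup\mathbf Y\cup\mathbf I$. Hence its non-colliders are outside $\mathbf R'$, and thus outside $\mathbf Z$.

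For each collider, choose a directed path that stops at its first node in $\mathbf X\cup\mathbf Y\cup\mathbf Z$. Modify $w$ in three steps.

1. If some of these paths end in $\mathbf X$, take the last such collider and replace the part of $w$ before it by the reversed path.
2. If some remaining collider has a path ending in $\mathbf Y$, take the first one and replace the part after it by that path.
3. At every collider still remaining, walk along its path to $\mathbf Z$ and back.

The new walk is proper and open given $\mathbf Z$. If $w$ has no collider, the walk is unchanged and so is not directed. Otherwise it contains a former collider, which is outside $\mathbf F$. Again it is not directed, because a proper directed walk to $\mathbf Y$ lies in $\mathbf F$ after its first node. So $\mathbf Z$ has a biasing walk, a contradiction. □

The sets $\mathbf F$ and $\mathbf Z^*$ require a constant number of graph searches. Biasing walks are detected by a Bayes-Ball search (Shachter 1998) that never re-enters $\mathbf X$. Its state consists of the current node, the direction of the last edge, and one bit recording whether an edge has been traversed backwards. This takes time $\mathcal O(n+m)$. To find a set, check that $\mathbf I\subseteq\mathbf Z^*$ and test $\mathbf Z^*$. This proves Theorem 6.

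## 8 Discussion

Common adjustment sets can be found efficiently for the consistent extensions of any mixed graph, and for all orientations of a chain graph. We have shown that, unless P = NP, no polynomial algorithm covers all orientations of all mixed graphs. With hidden confounders, hardness begins at one new v-structure and at exactly three undirected edges.

The graphs in Section 5 have a simple defect: the rule $A\to B-C\Rightarrow A\to B\to C$ produces one directed cycle. Finding a set that is valid for each of the three ways to repair this cycle with one new v-structure is already NP-hard.

Several cases remain open. Theorem 4 uses hidden nodes, while Theorem 5 allows arbitrarily many new v-structures. We have not determined the complexity of $\mathrm{ADJ}_k$ for finite $k\ge1$ on fully observed graphs or on chain graphs. For two explicitly given DAGs, Theorem 7 and Proposition 8 leave open the case of exactly three reversed edges.

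## References

Atherton, J.; Ruths, D.; and Vetta, A. 2019. Computation in causal graphs. *Journal of Graph Algorithms and Applications* 23(2):317–344.

Gabow, H. N.; Maheshwari, S. N.; and Osterweil, L. J. 1976. On two problems in the generation of program test paths. *IEEE Transactions on Software Engineering* 2(3):227–231.

Garey, M. R., and Johnson, D. S. 1979. *Computers and Intractability*. Freeman.

Hu, Z., and van der Pas, S. 2025. Selecting valid adjustment sets with uncertain causal graphs. arXiv:2511.01662.

Lauritzen, S. L.; Dawid, A. P.; Larsen, B. N.; and Leimer, H.-G. 1990. Independence properties of directed Markov fields. *Networks* 20(5):491–505.

Meek, C. 1995. Causal inference and causal explanation with background knowledge. In *Proceedings of UAI*, 403–410.

Perković, E.; Kalisch, M.; and Maathuis, M. H. 2017. Interpreting and using CPDAGs with background knowledge. In *Proceedings of UAI*. arXiv:1707.02171.

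Ramsey, J.; Spirtes, P.; and Zhang, J. 2006. Adjacency-faithfulness and conservative causal inference. In *Proceedings of UAI*. arXiv:1206.6843.

Shachter, R. D. 1998. Bayes-ball: The rational pastime. In *Proceedings of UAI*, 480–487.

Shpitser, I.; VanderWeele, T.; and Robins, J. 2010. On the validity of covariate adjustment for estimating causal effects. In *Proceedings of UAI*, 527–536.

Stockmeyer, L. J. 1976. The polynomial-time hierarchy. *Theoretical Computer Science* 3(1):1–22.

*Uniformly optimal nonparametric adjustment: A complete graphical characterization.* 2026. arXiv:2612.33308.

van der Zander, B., and Liśkiewicz, M. 2016. Separators and adjustment sets in Markov equivalent DAGs. In *Proceedings of AAAI*.

van der Zander, B.; Liśkiewicz, M.; and Textor, J. 2019. Separators and adjustment sets in causal graphs: Complete criteria and an algorithmic framework. *Artificial Intelligence* 270:1–40.

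Wienöbst, M.; Bannach, M.; and Liśkiewicz, M. 2021. Extendability of causal graphical models: Algorithms and computational complexity. In *Proceedings of UAI*, PMLR 161:1248–1257.

## A APPENDIX

### A.1 Two undirected edges

*Proof of Theorem 7.* Let $\mathfrak D$ be the given family. It has at most four members, and we may assume that it is nonempty. Remove $Forb_{\mathcal D}$ from $\mathbf R$ for every $\mathcal D\in\mathfrak D$. Let $\mathcal B$ be the DAG formed by the directed edges of the mixed graph, and let $\mathbf N$ be the set of endpoints of its undirected edges.

Call $\mathbf S$ *closed* if $\mathbf X\cup\mathbf Y\subseteq\mathbf S=An_{\mathcal B}(\mathbf S)$. A closed set has the same ancestors in $\mathcal D$ and in $\mathcal D^{pbd}$, because it contains $\mathbf X$. Let $M_{\mathcal D}(\mathbf S)$ be the moral graph of the subgraph of $\mathcal D^{pbd}$ induced by these ancestors. This graph can only grow when the ancestor set grows.

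Call a closed set $\mathbf S$ *good* for $\mathcal D$ if $\mathbf S\cap\mathbf R$ separates $\mathbf X$ from $\mathbf Y$ in $M_{\mathcal D}(\mathbf S)$. In that case $\mathbf S\cap\mathbf R$ is an adjustment set in $\mathcal D$.

The algorithm tries a constant number of guesses, computes a candidate for each, and tests it in every DAG of $\mathfrak D$. We must show that some candidate succeeds whenever a solution $\mathbf Z$ exists.

Fix such a $\mathbf Z$ and put $\mathbf S=An_{\mathcal B}(\mathbf X\cup\mathbf Y\cup\mathbf Z)$. This set is good for every $\mathcal D\in\mathfrak D$, since it has the same ancestors as $\mathbf X\cup\mathbf Y\cup\mathbf Z$ and contains $\mathbf Z$. Guess $\mathbf T=\mathbf S\cap\mathbf N$. Say that an undirected edge *enters* in $\mathcal D$ if it is directed from $\mathbf N\setminus\mathbf T$ to $\mathbf T$.

**Case 1: In every $\mathcal D\in\mathfrak D$, at most one edge enters.**

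Each node of $\mathbf O_{\mathcal D}=An_{\mathcal D}(\mathbf S)\setminus\mathbf S$ has a directed path within $\mathbf O_{\mathcal D}$ to the tail of the entering edge. So $\mathbf O_{\mathcal D}$ is empty or connected in $M_{\mathcal D}(\mathbf S)$. Since $\mathbf S$ is good, $\mathbf S\cap\mathbf R$ separates $\mathbf O_{\mathcal D}$ from at least one of the sets $\mathbf X$ and $\mathbf Y$. Guess such a set $\mathbf Q_{\mathcal D}\in\{\mathbf X,\mathbf Y\}$ for each $\mathcal D$.

Start with $\mathbf S'=An_{\mathcal B}(\mathbf X\cup\mathbf Y\cup\mathbf T)$ and apply the following rule as long as possible:

> If some $M_{\mathcal D}(\mathbf S')$ has a path from $\mathbf Q_{\mathcal D}$ to a node $V\notin\mathbf S'$ with no inner node in $\mathbf R$, add $An_{\mathcal B}(V)$ to $\mathbf S'$.

The rule preserves $\mathbf S'\subseteq\mathbf S$. Indeed, the path also exists in $M_{\mathcal D}(\mathbf S)$, so $V\notin\mathbf S$ would contradict the choice of $\mathbf Q_{\mathcal D}$. The process stops after at most $n$ applications.

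Suppose that the final $M_{\mathcal D}(\mathbf S')$ has a path between $\mathbf X$ and $\mathbf Y$ that avoids $\mathbf S'\cap\mathbf R$. This path exists in $M_{\mathcal D}(\mathbf S)$, so it meets $\mathbf R$. The rule applies to its first node in $\mathbf R$, counted from the end in $\mathbf Q_{\mathcal D}$, which is a contradiction. Thus the candidate $\mathbf S'\cap\mathbf R$ is a solution.

**Case 2: Both edges enter in some $\mathcal D^*\in\mathfrak D$.**

We use the candidate $\mathbf Z^*=\mathbf S^*\cap\mathbf R$, where
$$\mathbf A=An_{\mathcal B}(\mathbf X\cup\mathbf Y\cup\mathbf N),\qquad \mathbf S^*=\mathbf A\setminus De_{\mathcal B}(\mathbf N\setminus\mathbf T).$$
Since $\mathbf S$ is closed, it avoids $De_{\mathcal B}(\mathbf N\setminus\mathbf T)$. Hence $\mathbf S\cap\mathbf A\subseteq\mathbf S^*$, the set $\mathbf S^*$ is closed, and $\mathbf S^*\cap\mathbf N=\mathbf T$.

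The set $\mathbf A$ contains all its ancestors in every orientation, and
$$An_{\mathcal D^*}(\mathbf S^*)=\mathbf A\subseteq An_{\mathcal D^*}(\mathbf S).$$
Together with $\mathbf S\cap\mathbf A\subseteq\mathbf S^*$, this shows that $\mathbf S^*$ is good for $\mathcal D^*$.

Suppose that $w$ is a biasing walk for $\mathbf Z^*$ in some $\mathcal D\in\mathfrak D$. Its nodes lie in $\mathbf A$. Every edge of $\mathcal D$ with its head in $\mathbf S^*$ is also an edge of $\mathcal D^*$, so the colliders of $w$ remain colliders in $\mathcal D^*$.

If the first two nodes of $w$ were adjacent in $(\mathcal D^*)^{pbd}$, then skipping the colliders would give a walk from $\mathbf X$ to $\mathbf Y$ in $M_{\mathcal D^*}(\mathbf S^*)$ that avoids $\mathbf Z^*$. This is impossible. So the first edge appears in $\mathcal D^*$ as $X\to W$ with $W\in PCP_{\mathcal D^*}$. It belongs to $\mathcal B$, since the tails of the entering edges are outside $\mathbf S$.

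Let $Z^*\in\mathbf Z^*$ be the first collider of $w$. The directed path from $W$ to $Z^*$ along $w$ is not present in $\mathcal D^*$, because $Z^*\notin Forb_{\mathcal D^*}$. It therefore leaves $\mathbf S^*$ along one undirected edge and later returns along the other. Its initial part is thus a path of $\mathcal B$ from $W$ to $\mathbf T$, which gives $W\in\mathbf S$.

By the definition of $\mathbf S$, we can follow a directed path of $\mathcal B$ from $W$ to its first node $Q$ in $\mathbf X\cup\mathbf Y\cup\mathbf Z$.

- If $Q\in\mathbf Z$, then $\mathbf Z$ meets $Forb_{\mathcal D^*}$.
- If $Q\in\mathbf Y$, then $W\in PCP_{\mathcal D}$, so $Z^*\in\mathbf R\cap Forb_{\mathcal D}$.
- If $Q\in\mathbf X$, traverse this path backwards and continue from $W$ along a causal path of $\mathcal D^*$ to $\mathbf Y$ that avoids $\mathbf X$. This is a biasing walk for $\mathbf Z$ in $\mathcal D^*$.

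All three cases are contradictions. By Lemma 2, $\mathbf Z^*$ is a solution. □

### A.2 Further lower bounds

*Proof of Proposition 8.* Membership in NP is clear. For hardness, modify the graph of Section 5 as follows. Use four distinct switches $U_s\to V_s-W_s$, each with $X\leftarrow W_s\to Y$, and omit the edges $W_s\to U_{s+1}$. Replace the backbone by
$$X\leftrightarrow U_1,\qquad U_2\leftrightarrow Y,\qquad U_3\leftrightarrow Y,\qquad X\leftrightarrow U_4.$$
Let the subset paths through the $B$-nodes start at $U_4$ instead of $U_2$. Let $\mathcal D$ have exactly switches 1 and 3 on, and let $\mathcal D'$ have exactly switches 2 and 4 on.

As in Lemma 10, $\mathcal D$ forces a common adjustment set to contain $A_i$ or $B_i$ for every $i$. In $\mathcal D'$, extend the subset paths by $U_2\leftrightarrow Y$ or $X\leftrightarrow U_4$. These paths exclude a subset of a single color.

Conversely, define $\mathbf Z$ from a splitting as in Lemma 11, including $W_4$. As there, a non-causal d-connecting path avoids all $V_s$ and $W_s$ and crosses no $A_i\leftrightarrow B_i$. It must then have $U_2$ or $U_4$ as a collider, which is impossible in $\mathcal D$. In $\mathcal D'$, switches 1 and 3 are off, so the path must follow a whole subset path. Each subset path contains a collider with no descendant in $\mathbf Z$. □

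*Proof of Proposition 9.* Let $P$ and $Q$ be Boolean $N\times N$ matrices. Take a complete graph on the nodes $A_i,B_h,X_j$ for $1\le i,h,j\le N$. Direct $A_i\to B_h$ if $P_{ih}=1$, direct $B_h\to X_j$ if $Q_{hj}=1$, and leave the other edges undirected. Add a node $Y$ whose parents are all $A_i$ and all $X_j$. Put $\mathbf X=\{X_1,\dots,X_N\}$ and $\mathbf Y=\{Y\}$.

The graph has size $\mathcal O(N^2)$ and no directed cycle. No orientation contains a v-structure, so every orientation is a consistent extension.

If $PQ$ has no zero entry, then every $A_i$ is an ancestor of every $X_j$ in all orientations. The only proper causal paths are the edges $X_j\to Y$, and every other proper path to $Y$ ends with some $A_i\to Y$. So $\{A_1,\dots,A_N\}$ satisfies the AC in all orientations.

If $(PQ)_{ij}=0$, then no directed path joins $A_i$ and $X_j$. One orientation therefore contains $X_j\to A_i\to Y$, and another contains $X_j\leftarrow A_i\to Y$. The first forbids $A_i$ and the second requires it, so no common adjustment set exists.

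For the statement on diameter, let both $P$ and $Q$ be the adjacency matrix with ones on the diagonal. □
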